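# Sharp Spectral-Norm Bounds for the Truncation Step of Subspace-Orbit and Two-Sided Low-Rank Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Many randomized algorithms end by compressing a matrix $A$ to $M=Q_1^TAQ_2$ and keeping the $k$ leading singular triplets of $M$. This truncation is optimal in the Frobenius norm, but its known spectral-norm bounds lose a constant factor, a factor $\sqrt k$, or the inverse of a singular value gap. We show that none of these losses is necessary. Let $a$ and $b$ be the spectral norms of the parts of the best rank-$k$ approximation that are missed by $Q_1$ and $Q_2$. For the subspace-orbit randomized SVD (SOR-SVD), and for every one-sided projection, the error is at most $(\sigma_{k+1}^2+a^2)^{1/2}$, and this is sharp. For arbitrary bases, the error is at most $\sigma_{k+1}+a+b$. The quadratic bound, however, does not extend to arbitrary bases with any constant: under the constraint $a+b\le\varepsilon\sigma_{k+1}$, where $\varepsilon\le 1$, the worst relative excess error has exact order $\varepsilon^2\log^2(1+\min\{k,\log(e/\varepsilon)\})$.

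**Index Terms**—Low-rank approximation, randomized SVD, two-sided projection, spectral norm, triangular truncation.

## I. Introduction

Projection methods approximate a large matrix in three stages. They find bases for its dominant subspaces, compress the matrix with these bases, and truncate the compressed matrix to the target rank $k$. The first two stages are well understood [1], [2]. The third is harder to analyze in the spectral norm, because singular vectors are unstable when singular values cluster. Halko, Martinsson and Tropp observed that truncation appears to do less harm than their analysis predicts, and left the explanation open [1, Sec. 9.4].

Kaloorazi and de Lamare [3] compress the matrix from both sides. Their SOR-SVD differs from the earlier two-sided scheme of [1] in two ways: the right sketch is generated from the left one, and the compressed matrix is truncated. Their analysis rests on an inequality for arbitrary pairs of bases, which bounds the *spectral* error by two *Frobenius* norms. We ask whether that inequality holds with spectral norms throughout, and whether linking the two bases changes what truncation can cost. Both answers are yes.

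*Our Contributions*

- For linked bases, we prove a sharp quadratic bound with constant one (Theorem 3). It implies that the basic structural bound of [1] remains valid, unchanged, after truncation.
- For arbitrary bases, we replace both Frobenius norms in the inequality of [3] by spectral norms, again with constant one (Theorem 4).
- We determine the worst excess error for arbitrary bases up to absolute constants (Theorem 5). It exceeds that of linked bases by a squared iterated logarithm.
- We remove the factor $\sqrt k$ from the spectral-norm bounds for SOR-SVD (Theorems 6 and 7).

No singular value gap is assumed.

*Notation*

We write $\|\cdot\|$ for the spectral and Euclidean norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathcal R(\cdot)$ for the range, $\dagger$ for the pseudo-inverse, and $\circ$ for the entrywise product. For symmetric matrices, $\preceq$ is the semidefinite order, and $(X)_+$ is obtained from $X$ by replacing its negative eigenvalues with zero.

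Section II gives the model and reviews earlier bounds. Section III describes the truncation step, and Section IV analyzes it. Section V constructs the worst cases, and Section VI concludes.

## II. Mathematical Model and Prior Works

Let $A\in\mathbb R^{m\times n}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, and let $1\le k<\min\{m,n\}$. Write $A=A_k+A_0$, where $A_k=U_k\Sigma_kV_k^T$ is a rank-$k$ truncated SVD.

Let $Q_1$ and $Q_2$ each have at least $k$ orthonormal columns. Put $P_i=Q_iQ_i^T$ and $P_i^\perp=I-P_i$. Let $M_k$ be any rank-$k$ truncated SVD of $M=Q_1^TAQ_2$, and define
$$
\hat A=Q_1M_kQ_2^T,\qquad a=\|P_1^\perp A_k\|,\qquad b=\|A_kP_2^\perp\|. \tag{1}
$$
The choice $Q_2=I$ is the *one-sided* case, for which two results are standard.

**Theorem 1** (Halko et al. [1, Thms. 9.1 and 9.3]). *Let $\mathcal R(Q_1)=\mathcal R(A\Omega)$ and $Q_2=I$, and let $V_k^T\Omega$ have full row rank. Then*
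$$
\|P_1^\perp A\|^2\le\sigma_{k+1}^2+\|A_0\Omega(V_k^T\Omega)^\dagger\|^2, \tag{2}
$$
*and $\|A-\hat A\|\le\sigma_{k+1}+\|P_1^\perp A\|$.*

**Theorem 2** (Gu [4]). *If $Q_2=I$, then*
$$
\|A-\hat A\|^2\le\sigma_{k+1}^2+\|P_1^\perp A_k\|_F^2. \tag{3}
$$

The two bounds of Theorem 1 together never give less than $2\sigma_{k+1}$, while the last term of (3) can be as large as $ka^2$. The two-sided inequality of [3, Thm. 2] is
$$
\|A-\hat A\|\le\sigma_{k+1}+\|P_1^\perp A_k\|_F+\|A_kP_2^\perp\|_F. \tag{4}
$$

Boutsidis, Drineas and Magdon-Ismail [5] showed that the *spectrally optimal* rank-$k$ approximation within $\mathcal R(Q_1)$ satisfies the bound in (2), and that $\hat A$ is within a factor $\sqrt2$ of it. That optimum is a different matrix and requires a different algorithm [6], [7].

Musco and Musco [8] obtained gap-free guarantees for $\hat A$ by running enough iterations to make a Frobenius term negligible. Such a term also appears in the structural bounds of [9]. Saibaba's bound for the truncated approximation [10] depends on a gap, as do the singular vector estimates of [11]. To our knowledge, no earlier result gives (3) or (4) with spectral norms on the right.

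The logarithms in Theorem 5 come from triangular truncation [12]. This mechanism is known from the perturbation theory of the matrix absolute value, where it produces a logarithm of the dimension [13] and an iterated logarithm of the perturbation size [14].

## III. Truncation of the Compressed Matrix

Write $M_k=\widetilde U_kS\widetilde V_k^T$, where $S$ is diagonal, and set
$$
Z_1=Q_1\widetilde U_k,\quad Z_2=Q_2\widetilde V_k,\quad \Pi_i=Z_iZ_i^T,\quad W_i=P_i-\Pi_i.
$$
Thus $\Pi_i$ projects onto the retained directions and $W_i$ onto the discarded ones. With $B=P_1AP_2$, we have
$$
\hat A=\Pi_1B=B\Pi_2=\Pi_1A\Pi_2,\qquad B-\hat A=W_1B=BW_2, \tag{5}
$$
$$
\|B-\hat A\|=\sigma_{k+1}(B)\le\sigma_{k+1}. \tag{6}
$$

We call the bases *linked* if $P_1AP_2=P_1A$. This includes the one-sided case.

Given $\Omega\in\mathbb R^{n\times\ell}$ and an integer $q\ge0$, SOR-SVD [3] proceeds as follows:

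1. Form $T_1=(AA^T)^qA\Omega$ and $T_2=A^TT_1$.
2. Compute orthonormal bases $Q_1$ and $Q_2$ for their ranges.
3. Return $\hat A_{\rm SOR}=Q_1M_kQ_2^T$.

**Remark 1.** Since $\mathcal R(A^TQ_1)=\mathcal R(T_2)$, the bases of SOR-SVD are linked. In exact arithmetic, its output therefore equals the truncated randomized SVD computed from the same $\Omega$, and our bounds apply to both algorithms.

## IV. Analysis of the Truncation Step

We do not try to show that the computed singular vectors are accurate, since they need not be. Instead, we bound how much of $(AA^T-\sigma_{k+1}^2I)_+$ lies in the discarded directions. The following scalar fact is used twice.

**Lemma 1.** *Let $\mu>0$, $\eta\ge0$ and $J\ge\mu^2$. If $J+\mu\eta\le c\sqrt{J(\mu+\eta)}$, then $\mu\le c^2$.*

*Proof.* We have $(J+\mu\eta)^2\ge J(J+\mu\eta)\ge J\mu(\mu+\eta)$. $\square$

### A. Error Bounds for Linked Bases

Let $A_{>\tau}$ denote the part of the SVD of $A$ with singular values greater than $\tau$.

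**Theorem 3.** *If the bases are linked, then*
$$
\|A-\hat A\|^2\le\sigma_{k+1}^2+a^2. \tag{7}
$$
*More generally, for every $\tau>0$ with $\tau\ge\sigma_{k+1}$,*
$$
\|A-\hat A\|^2\le\tau^2+\|P_1^\perp A_{>\tau}\|^2. \tag{8}
$$

*Proof.* Since $\|P_1^\perp A_{>\tau}\|\le a$, (7) follows from (8) by letting $\tau\downarrow\sigma_{k+1}$. To prove (8), scale so that $\tau=1$, and put
$$
H=AA^T,\quad H_1=A_{>1}A_{>1}^T,\quad F=(H-I)_+,\quad G=HF.
$$
Let $c=\|P_1^\perp A_{>1}\|=\|P_1^\perp H_1^{1/2}\|$. We first show that
$$
\mu:=\|W_1GW_1\|\le c^2. \tag{9}
$$

Assume $\mu>0$, and choose a unit vector $w\in\mathcal R(W_1)$ with $W_1Gw=\mu w$. Set
$$
\theta=w^THw,\qquad \eta=1-\theta,\qquad J=\|H^{1/2}Fw\|^2.
$$
Because $B=P_1A$, (5) and (6) give $\theta=\|B^Tw\|^2\le1$ and $P_1Hw=BB^Tw\in\mathcal R(W_1)$. Hence $w^TGP_1Hw=\mu\theta$. Since $GH=HF^2+G$, it follows that
$$
J+\mu\eta=w^TGHw-\mu\theta=\langle P_1^\perp Gw,\,P_1^\perp Hw\rangle. \tag{10}
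$$

From $G=H_1^{1/2}H^{1/2}F$ we get $\|P_1^\perp Gw\|\le c\sqrt J$. From $H^2\preceq H+G$ and $\|P_1Hw\|\ge\theta$ we get
$$
\|P_1^\perp Hw\|^2\le\theta+\mu-\theta^2\le\mu+\eta.
$$
Moreover, $\mu=\langle H^{1/2}w,H^{1/2}Fw\rangle\le\sqrt{\theta J}\le\sqrt J$. Lemma 1 applied to (10) now gives (9).

Let $D=H_1^\dagger$. Then $0\preceq D\preceq I$, and
$$
F^{1/2}=D^{1/2}G^{1/2}=(I-D)^{1/2}H_1^{1/2},
$$
where all the factors commute. Split $I-\Pi_1=W_1+P_1^\perp$, and use the first factorization for $W_1$ and the second for $P_1^\perp$. This gives
$$
F^{1/2}(I-\Pi_1)F^{1/2}\preceq c^2D+c^2(I-D)=c^2I.
$$
Finally, $A-\hat A=(I-\Pi_1)A$ and $H\preceq I+F$, so $\|A-\hat A\|^2\le1+c^2$. $\square$

### B. Error Bounds for Arbitrary Bases

The retained triplets have the residuals
$$
R_1=AZ_2-Z_1S=P_1^\perp AZ_2,\qquad R_2=A^TZ_1-Z_2S=P_2^\perp A^TZ_1,
$$
and the error splits as
$$
A-\hat A=(I-\Pi_1)A+Z_1R_2^T. \tag{11}
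$$
The second term vanishes for linked bases. To handle it in general, we need two propositions.

**Proposition 1.** *If $\Pi_1E\Pi_2=0$, then*
$$
\|E\|^2\le\tfrac43\max\{\|(I-\Pi_1)E\|^2,\ \|E(I-\Pi_2)\|^2\}.
$$

*Proof.* See Appendix A.

**Proposition 2.** *Suppose that $\psi_1,\dots,\psi_k>0$ lie in $h$ intervals of the form $[2^j,2^{j+1})$, and let $\Gamma_{ij}=\psi_i/(\psi_i+\psi_j)$. Then, for every $Y\in\mathbb R^{k\times k}$,*
$$
\|\Gamma\circ Y\|\le(1+2\lceil\log_2h\rceil)\|Y\|.
$$

*Proof.* See Appendix B.

In Lemmas 2–4 we assume that $\sigma_{k+1}=1$ and $a+b\le\varepsilon$, where $\varepsilon>0$. Since $\sigma_k\ge1$,
$$
\|P_1^\perp U_k\|\le a,\qquad \|P_2^\perp V_k\|\le b. \tag{12}
$$
Put $F_1=(AA^T-I)_+$ and $F_2=(A^TA-I)_+$. Transposing $A$ exchanges the subscripts 1 and 2, and exchanges $a$ and $b$.

**Lemma 2.** *Both $\|(I-\Pi_1)A\|^2$ and $\|A(I-\Pi_2)\|^2$ are at most $1+2\varepsilon^2$.*

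*Proof.* We claim that $\mu:=\max_i\|W_iF_iW_i\|\le\varepsilon^2$. We may assume that $\mu>0$ and that the maximum occurs at $i=1$. Choose a unit vector $w\in\mathcal R(W_1)$ with $W_1F_1w=\mu w$, and let
$$
w'=B^Tw\in\mathcal R(W_2),\qquad w''=Bw'\in\mathcal R(W_1).
$$
Then $\theta:=\|w'\|^2=\langle w,w''\rangle\le1$. Put $\eta=1-\theta$. The vectors $g_2=P_2^\perp A^Tw$ and $g_1=P_1^\perp Aw'$ satisfy
$$
\|g_2\|^2\le1+\mu-\theta=\mu+\eta,\qquad
\|g_1\|^2\le(1+\mu)\theta-\theta^2\le\mu+\eta.
$$

Let $f=F_1w\in\mathcal R(U_k)$ and $J=\|f\|^2\ge\mu^2$. Take the inner product of $f$ with the identity $AA^Tw-w''=g_1+Ag_2$. By (1) and (12),
$$
J+\mu\eta=\langle P_1^\perp f,g_1\rangle+\langle P_2^\perp A_k^Tf,g_2\rangle
\le\varepsilon\sqrt{J(\mu+\eta)}.
$$
Lemma 1 proves the claim. Since $F_1\preceq A_kA_k^T$, we obtain
$$
\|(I-\Pi_1)A\|^2\le1+\|F_1^{1/2}(W_1+P_1^\perp)F_1^{1/2}\|\le1+\varepsilon^2+a^2.
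$$
The other bound follows by transposition. $\square$

To control the residuals, define
$$
X_i=Z_i^T(I+F_i)Z_i-S^2,\qquad r=\max_i\|X_i\|^{1/2}.
$$
We have $R_2^TR_2=Z_1^TAA^TZ_1-S^2\preceq X_1$, and likewise $R_1^TR_1\preceq X_2$. Thus $X_i\succeq0$ and $\|R_i\|\le r$. The two terms in (11) have orthogonal ranges, so
$$
\|A-\hat A\|^2\le1+2\varepsilon^2+r^2. \tag{13}
$$

**Lemma 3.** *Let $\varepsilon\le1/5$. Then $S\succeq(1-\varepsilon^2)I$. Define*
$$
\Phi=I-S^{-2},\qquad N=(I-V_kV_k^T)Z_2S,\qquad K=Z_1^TA_0N.
$$
*Then $\|N\|\le1+r$ and*
$$
X_1=-K\Phi+\Delta,\qquad K=N^TN+\Delta', \tag{14}
$$
*where $\|\Delta\|\le\frac{25}{24}\varepsilon r$, $\|\Delta'\|\le\varepsilon r+\varepsilon^2r^2$, and $v^T\Delta'v\ge-\varepsilon r\|v\|^2$ for all $v$.*

*Proof.* For a unit vector $x\in\mathbb R^k$, put $u=U_kx$ and $v=V_kx$. Expanding $B=(I-P_1^\perp)A(I-P_2^\perp)$ and using (12) gives
$$
u^TBv\ge1-a^2-b^2-ab\|P_1^\perp A\|\ge1-\varepsilon^2,
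$$
because $\|P_1^\perp A\|\le1+a\le2$. Hence $\sigma_k(B)\ge\sigma_k(U_k^TBV_k)\ge1-\varepsilon^2$. In particular, $\|S^{-1}\|\le25/24$.

Next, $K=Z_1^TA_0Z_2S$ and $Z_1^TAZ_2=S$, so
$$
Z_1^TA_kA_k^TZ_1=Z_1^TA_k(Z_2S+R_2)=S^2-K+Z_1^TA_kR_2.
$$
Also, $KS^{-1}=Z_1^T(I-U_kU_k^T)(Z_1S+R_1)$ and $Z_1^TR_1=0$, so
$$
Z_1^T(I-U_kU_k^T)Z_1=KS^{-2}+Z_1^TU_kU_k^TR_1S^{-1}.
$$
Since $I+F_1=A_kA_k^T+I-U_kU_k^T$, adding these equations gives the first identity in (14), with
$$
\Delta=Z_1^TA_kR_2+Z_1^TU_kU_k^TR_1S^{-1}.
$$
Its norm is at most $br+\frac{25}{24}ar$.

Finally, $Z_2S=A^TZ_1-R_2$ implies
$$
N=A_0^TZ_1-(I-V_kV_k^T)R_2=Z_2S-A_k^TZ_1+V_kV_k^TR_2.
$$
The first expression gives $\|N\|\le1+r$. We have $K=Z_1^TAN=(Z_2S+R_2)^TN=N^TN+R_2^TN$. The second expression for $N$, together with $R_2^TZ_2=0$, gives
$$
\Delta'=-(A_kR_2)^TZ_1+R_2^TV_kV_k^TR_2.
$$
The first term has norm at most $br$. The second is positive semidefinite and has norm at most $b^2r^2$. $\square$

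**Lemma 4.** *Let $\varepsilon\le1/5$ and $\Lambda=1+2\lceil\log_2\min\{k,\,3+2\log_2(1/\varepsilon)\}\rceil$. Then*
$$
r^2\le\tfrac95\varepsilon\qquad\text{and}\qquad r\le8\Lambda\varepsilon. \tag{15}
$$

*Proof.* By transposition, assume that $r^2=\|X_1\|$. Each diagonal entry $s$ of $S$ satisfies $1-s^2\le2\varepsilon^2$ and $s^{-1}\le25/24$. Therefore
$$
-2.2\,\varepsilon^2I\preceq\Phi\preceq I,\qquad
\Phi-\Phi^2=\Phi S^{-2}\succeq-2.4\,\varepsilon^2I. \tag{16}
$$

Suppose that $r^2>9\varepsilon/5$, which implies $r>3\varepsilon$. Choose a unit vector $y$ with $X_1y=r^2y$, and put $v=\Phi y$. By (14),
$$
r^2y+Kv=\Delta y. \tag{17}
$$
Take the inner product with $v$. By (16), $\langle v,y\rangle\ge\|v\|^2-2.4\varepsilon^2$, so Lemma 3 gives
$$
\begin{aligned}
\|Nv\|^2&\le\|\Delta\|\,\|v\|-(r^2-\varepsilon r)\|v\|^2+2.4\,\varepsilon^2r^2\\
&\le\frac{\|\Delta\|^2}{4r(r-\varepsilon)}+2.4\,\varepsilon^2r^2\\
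&\le0.41\,\varepsilon^2+2.4\,\varepsilon^2r^2\\
&\le\left(0.41\cdot\tfrac{25}{81}+\tfrac{2.4}{9}\right)r^4<0.4\,r^4.
\end{aligned}
$$
Since $\|Kv\|\le\|Nv\|$ and $\|\Delta\|\le\frac{25}{72}r^2$, (17) now gives $r^2\le(\sqrt{0.4}+\frac{25}{72})r^2<r^2$. This contradiction proves the first bound. In particular, $r\le3/5$ and $\|N\|\le8/5$.

For the second bound, put
$$
\Psi=\Phi+4\varepsilon^2I,\qquad X=X_1-4\varepsilon^2N^TN,\qquad Y=\Delta-\Delta'\Phi.
$$
Then $\|Y\|\le3\varepsilon r$. The diagonal entries $\psi_i$ of $\Psi$ lie in $[\varepsilon^2,2]$, so they occupy at most $\min\{k,3+2\log_2(1/\varepsilon)\}$ dyadic intervals. By (14), the symmetric matrix $X$ equals $-N^TN\Psi+Y$. Hence
$$
\Psi X+X\Psi=-2\Psi N^TN\Psi+\Psi Y+Y^T\Psi.
$$
Divide entrywise by $\psi_i+\psi_j$. The Cauchy matrix $[1/(\psi_i+\psi_j)]$ is positive semidefinite, so the Schur product theorem gives
$$
X\preceq\Gamma\circ Y+(\Gamma\circ Y)^T.
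$$
By Proposition 2, $r^2\le4\varepsilon^2(8/5)^2+6\Lambda\varepsilon r$. As $\Lambda\ge1$, this forces $r\le8\Lambda\varepsilon$. $\square$

The spectral-norm form of (4) follows from these lemmas.

**Theorem 4.** *For arbitrary bases $Q_1$ and $Q_2$,*
$$
\|A-\hat A\|\le\sigma_{k+1}+\|P_1^\perp A_k\|+\|A_kP_2^\perp\|. \tag{18}
$$

*Proof.* Write $A-\hat A=P_1^\perp A+P_1AP_2^\perp+(B-\hat A)$. The range of the first term is orthogonal to the ranges of the other two, and those two have orthogonal row spaces. Thus
$$
\|A-\hat A\|^2\le(\sigma_{k+1}^2+a^2)+(\sigma_{k+1}^2+b^2)+\sigma_{k+1}^2.
$$
This implies (18) when $a+b\ge\sigma_{k+1}$.

Otherwise, scale so that $\sigma_{k+1}=1$, and take any $\varepsilon\in(0,1]$ with $\varepsilon\ge a+b$. If $\varepsilon\ge1/5$, apply Proposition 1 to $E=A-\hat A$. With Lemma 2, this gives
$$
\|A-\hat A\|^2\le\tfrac43(1+2\varepsilon^2)
=(1+\varepsilon)^2-\tfrac13(5\varepsilon-1)(1-\varepsilon)\le(1+\varepsilon)^2.
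$$
If $\varepsilon\le1/5$, then (13) and (15) give
$$
\|A-\hat A\|^2\le1+2\varepsilon^2+\tfrac95\varepsilon\le(1+\varepsilon)^2.
$$
Let $\varepsilon\downarrow a+b$. $\square$

For accurate bases, the excess error is nearly quadratic in $a+b$. Define
$$
\mathcal E(k,\varepsilon)=\sup\left\{\frac{\|A-\hat A\|^2}{\sigma_{k+1}^2}-1\ :\ \sigma_{k+1}>0,\ \ a+b\le\varepsilon\sigma_{k+1}\right\},
$$
where the supremum runs over all dimensions, matrices and bases. When it is restricted to linked bases, the supremum equals $\varepsilon^2$, by Theorem 3 and Section V-A.

**Theorem 5.** *There are absolute constants $c_1,c_2>0$ such that, for all $k\ge1$ and $0<\varepsilon\le1$,*
$$
c_1\varepsilon^2L^2\le\mathcal E(k,\varepsilon)\le c_2\varepsilon^2L^2,
\qquad L=\log\bigl(1+\min\{k,\log(e/\varepsilon)\}\bigr). \tag{19}
$$
*The lower bound holds already for symmetric $A$ and $Q_1=Q_2$.*

*Proof.* For $\varepsilon\le1/5$, (13) and (15) give $\mathcal E\le(2+64\Lambda^2)\varepsilon^2$, and $\Lambda=O(L)$. For $\varepsilon\ge1/5$, Theorem 4 gives $\mathcal E\le2\varepsilon+\varepsilon^2\le11\varepsilon^2$, and $L\ge\log2$. The lower bound is proved in Section V-C. $\square$

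### C. Deterministic Error Bounds for SOR-SVD

We use the partition of [3], [4]. Let $m\ge n>\ell$ and $0\le p\le\ell-k$. Split the right singular vectors of $A$ as $[V_1\ V_2]$, where $V_1$ has $\ell-p$ columns, and put $\Omega_i=V_i^T\Omega$. Let $\Theta$ consist of the first $k$ columns of $\Omega_1^\dagger$, and set
$$
\Sigma_3=\operatorname{diag}(\sigma_{\ell-p+1},\dots,\sigma_n),\qquad
\xi=\|\Sigma_3^{2q+1}\Omega_2\Theta\|.
$$

**Theorem 6.** *Suppose that $\sigma_k>0$ and that $\Omega_1$ has full row rank. Then*
$$
\|A-\hat A_{\rm SOR}\|^2\le\sigma_{k+1}^2+\sigma_k^{-4q}\xi^2. \tag{20}
$$
*For $q\ge1$, we also have*
$$
\|A-\hat A_{\rm SOR}\|\le\sqrt{1+\tfrac1{2q}}\ \max\left\{\sigma_{k+1},\ \bigl(\sqrt{2q}\,\xi\bigr)^{1/(2q+1)}\right\}. \tag{21}
$$

*Proof.* Let $U_3$ contain the left singular vectors that belong to $\Sigma_3$. Then
$$
T_1\Theta=U_k\Sigma_k^{2q+1}+U_3\Sigma_3^{2q+1}\Omega_2\Theta.
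$$
Since $P_1^\perp T_1=0$, we get $\|P_1^\perp U_k\Sigma_k^{2q+1}\|\le\xi$. Hence $a\le\sigma_k^{-2q}\xi$, and $\|P_1^\perp A_{>\tau}\|\le\tau^{-2q}\xi$ for positive $\tau\ge\sigma_{k+1}$. By Remark 1, (7) gives (20). Taking $\tau$ in (8) to be the maximum in (21) gives (21). If that maximum is zero, (20) already shows that the error vanishes. $\square$

For $q=0$ and $p=\ell-k$, the right-hand sides of (20) and (2) coincide. Every estimate derived from (2) therefore holds for the rank-$k$ output, whatever the distribution of $\Omega$.

### D. Average-Case Error Bounds

**Proposition 3** (Halko et al. [1, Props. 10.1 and 10.2]). *For fixed $C,D$ and a standard Gaussian matrix $G$,*
$$
\mathbb E\|CGD\|\le\|C\|\,\|D\|_F+\|C\|_F\|D\|.
$$
*If $G$ is $k\times(k+p)$ with $k,p\ge2$, then $\mathbb E\|G^\dagger\|_F^2=k/(p-1)$ and $\mathbb E\|G^\dagger\|\le e\sqrt{k+p}/p$.*

**Theorem 7.** *Let $\Omega$ be standard Gaussian, $\sigma_k>0$, $k\ge2$ and $2\le p\le\ell-k$. Then*
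$$
\mathbb E\sqrt{\|A-\hat A_{\rm SOR}\|^2-\sigma_{k+1}^2}
\le\frac1{\sigma_k^{2q}}\left[\sqrt{\frac k{p-1}}\,\sigma_{\ell-p+1}^{2q+1}
+\frac{e\sqrt{k+p}}p\,\|\Sigma_3^{2q+1}\|_F\right]. \tag{22}
$$

*Proof.* The matrix $\Theta^T\Theta$ is the leading $k\times k$ block of $(\Omega_1\Omega_1^T)^{-1}$. Its inverse is the Gram matrix of the first $k$ rows of $\Omega_1$, after these are projected away from the other $\ell-p-k$ rows. The singular values of $\Theta$ are therefore distributed as those of $G^\dagger$ for a $k\times(k+p)$ standard Gaussian matrix $G$. Since $\Omega_2$ is independent of $\Theta$, Proposition 3 bounds $\mathbb E\xi$ by the bracket in (22). Now apply (20). $\square$

Put $\gamma_k=\sigma_{\ell-p+1}/\sigma_k$ and $\nu=4e\sqrt\ell\,(\sqrt{n-\ell+p}+\sqrt\ell+7)/(p+1)$. The excess term in [3, Thm. 7] is $(1+\gamma_k)\sqrt k\,\nu\sigma_{\ell-p+1}\gamma_k^{2q}$. The right-hand side of (22) is at most $\nu\sigma_{\ell-p+1}\gamma_k^{2q}$, and it combines with $\sigma_{k+1}$ in quadrature.

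### E. Computational Complexity

The algorithm is unchanged, but fewer samples are needed to guarantee a given accuracy. Let $d=\|A_0\|_F^2/\sigma_{k+1}^2$, and take $q=0$ and $p=\ell-k\ge k$. The right-hand side of (22) is then $O(\sigma_{k+1}\sqrt{(k+d)/p})$. By Markov's inequality, for $0<\delta\le1$,
$$
\ell=O\bigl((k+d)/\delta\bigr)
$$
samples give $\|A-\hat A_{\rm SOR}\|\le(1+\delta)\sigma_{k+1}$ with probability at least $0.9$. The corresponding calculation from (3) requires $O(kd/\delta)$ samples.

Suppose instead that the bases come from independent Gaussian sketches of $A$ and $A^T$, and that $M$ is formed in a second pass. The same estimate then bounds both $\mathbb Ea$ and $\mathbb Eb$. By Theorem 5, it suffices to enlarge $\ell$ by a factor $O((\log\log(16/\delta))^2)$.

## V. Worst-Case Examples

An example for target rank $k'<k$ extends to rank $k$ by adjoining a large multiple of $I_{k-k'}$ to $A$ and including the new coordinates in both bases. This preserves $a$, $b$, the error and the optimal error.

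### A. Sharpness for Linked Bases

We adapt an example from [7]. Let $k=1$, $\alpha,\delta>0$ and $(1+\delta)^2<1+\alpha^2$, and take
$$
A=\begin{bmatrix}\alpha&0\\1&0\\0&1+\delta\end{bmatrix},\qquad Q_1=[e_2\ e_3],\qquad Q_2=I.
$$
Then $\sigma_2=1+\delta$ and $a=\alpha$. Truncation retains only the entry $1+\delta$, so $\|A-\hat A\|^2=1+\alpha^2$. As $\delta\downarrow0$, (7) becomes an equality for every $\alpha$.

Here $\|A-P_1A_kP_2\|=\max\{\alpha,1+\delta\}<\|A-\hat A\|$. The proof of (4) in [3] uses the opposite inequality, so that step is not valid in general. The statement (4) is nevertheless true, by Theorem 4.

### B. Truncation Is Needed in Theorem 4

Let $k=1$ and
$$
A=[2]\oplus\frac1{\sqrt3}\begin{bmatrix}1&\sqrt2\\\sqrt2&-1\end{bmatrix},\qquad Q_1=Q_2=[e_1\ e_2].
$$
Then $a=b=0$ and $\|A-\hat A\|=\sigma_2=1$, whereas $\|A-P_1AP_2\|=2/\sqrt3$. Thus (18) is false for the untruncated approximation.

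### C. The Lower Bound in Theorem 5

*1) Construction:* Fix $0<\delta\le5^{-k}$. For $1\le i,j\le k$, let $s_j=1+2^{-j}$ and $c_i=1-2^{-i}$. Put $S=\operatorname{diag}(s_j)$, $C=\operatorname{diag}(c_i)$ and $D=(I-C^2)^{1/2}$.

Let $G_{ii}=1/2$, and let $G_{ij}=1/(2\pi(i-j))$ for $i\ne j$. Hilbert's inequality states that the matrix $[1/(i-j)]$ with zero diagonal has norm at most $\pi$, so $\|G\|\le1$. Define
$$
R_{ij}=\delta G_{ij}\frac{s_j^2-1}{s_j-c_i}=\delta G_{ij}\frac{s_j+1}{1+2^{j-i}}, \tag{23}
$$
$$
\bar R=\begin{bmatrix}0\\R\end{bmatrix},\qquad
J=\begin{bmatrix}C&D\\D&-C\end{bmatrix},\qquad
A=\begin{bmatrix}S&\bar R^T\\\bar R&J\end{bmatrix}.
$$
Note that $J^2=I$. Let $Q_1=Q_2$ consist of the first $2k$ columns of $I_{3k}$. Then $M=S\oplus C$ and $\hat A=S\oplus0$.

Put $\rho=\|R\|$. By (23), $\rho\le\|R\|_F\le\frac52\delta\sqrt k\le2^{-k}$. For a lower bound, test $R(S+I)^{-1}$ on the all-ones vector, and pair the entries $(i,j)$ and $(j,i)$. This gives
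$$
\frac{\rho}{2\delta}\ge\frac14+\frac1k\sum_{h=1}^{k-1}\frac{k-h}{2\pi h}\cdot\frac{2^h-1}{2^h+1}
\ge\frac1{6\pi}\sum_{h=1}^k\frac1h\ge\frac{\log(1+k)}{6\pi}. \tag{24}
$$

*2) The optimal error:* By interlacing, the eigenvalues of $A$ satisfy $\lambda_k\ge1+2^{-k}$, $\lambda_{k+1}\le1$ and $\lambda_{3k}\le-1$. On a unit vector with blocks $x\in\mathbb R^k$ and $y\in\mathbb R^{2k}$, the quadratic form of $A$ is at least
$$
\|x\|^2-2\rho\|x\|\|y\|-\|y\|^2\ge-\sqrt{1+\rho^2}.
$$
Since $\sqrt{1+\rho^2}<1+2^{-k}$, the matrix $A_k$ is formed from the $k$ largest eigenvalues, and
$$
1\le\sigma_{k+1}^2\le1+\rho^2. \tag{25}
$$

*3) The accuracy of the bases:* Let $X$ have the columns
$$
(s_jI-J)^{-1}\bar Re_j=\frac{(s_jI+J)\bar Re_j}{s_j^2-1}.
$$
By (23), the last $k$ rows of $X$ equal $\delta G$. Hence $Y=\begin{bmatrix}I\\X\end{bmatrix}$ satisfies
$$
\|P_1^\perp Y\|\le\delta,\qquad AY-YS=\begin{bmatrix}\delta R^TG\\0\end{bmatrix}.
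$$

We use the standard Sylvester estimate [15, Sec. VII.2]: for symmetric $H\preceq I$ and $S\succeq(1+g)I$ with $g>0$, every $Z$ satisfies $\|Z\|\le\|HZ-ZS\|/g$. Let $U_0$ contain the remaining $2k$ eigenvectors of $A$. Taking $H=U_0^TAU_0$ and $Z=U_0^TY$ gives $\|U_0^TY\|\le2^k\delta\rho\le\delta$.

As $\sigma_k(Y)\ge1$, it follows that $\sigma_k(U_k^TY)\ge1-\delta$. Also, $\|P_1^\perp U_kU_k^TY\|\le2\delta$. Since $\|A\|\le\frac32+\rho\le2$,
$$
a=b\le\|A\|\,\|P_1^\perp U_k\|\le\frac{4\delta}{1-\delta}\le5\delta. \tag{26}
$$

*4) The error after truncation:* Choose a unit vector $z$ with $\|R^Tz\|=\rho$, and let
$$
w=\begin{bmatrix}-D(I+C)^{-1}z\\z\end{bmatrix}.
$$
Then $Jw=-w$ and $\|w\|^2=2z^T(I+C)^{-1}z\in[1,4/3]$. The compression of $A-\hat A$ to the orthonormal vectors $(R^Tz/\rho,\,0)$ and $(0,\,w/\|w\|)$ is
$$
\begin{bmatrix}0&\beta\\\beta&-1\end{bmatrix},\qquad \beta=\frac{\rho}{\|w\|}.
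$$
Its norm $t\ge1$ satisfies $t(t-1)=\beta^2$. Using $\rho\le1/2$, we obtain
$$
\|A-\hat A\|^2\ge t^2=1+2\beta^2-(t-1)^2\ge1+\tfrac32\rho^2-\rho^4\ge1+\tfrac54\rho^2.
$$
Together with (24) and (25), this gives
$$
\frac{\|A-\hat A\|^2}{\sigma_{k+1}^2}-1\ge\frac{\rho^2}5\ge\frac{\delta^2\log^2(1+k)}{45\pi^2}. \tag{27}
$$

Given $k$ and $\varepsilon\le1$, apply the construction with $\delta=\varepsilon/10$ and target rank $k'=\min\{k,\lfloor\log_5(10/\varepsilon)\rfloor\}\ge1$, and then extend it to rank $k$. By (25) and (26), $a+b\le\varepsilon\sigma_{k+1}$. Since $\log(1+k')$ is comparable to $L$, (27) proves the lower bound in (19). $\square$

## VI. Conclusion

We have determined the worst-case spectral-norm cost of truncating a projected matrix. For the linked bases of SOR-SVD, the quadratic bound holds with constant one, so truncation leaves the standard structural estimate intact. For arbitrary bases, the additive bound holds with constant one, while the quadratic bound acquires an unavoidable logarithmic factor.

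Our lower bound uses specially constructed bases. We have not determined whether independent Gaussian sketches can incur the same factor, or whether Theorems 3 and 4 extend to other Schatten norms.

## Appendix A: Proof of Proposition 1

The constant $2/\sqrt3$ is the familiar norm of $2\times2$ triangular truncation. We give a direct proof of the form used here.

Let $\kappa^2$ be the maximum in the statement, and suppose that $t=\|E\|>0$. Choose unit vectors with $Ev=tu$ and $E^Tu=tv$. Put $u'=(I-\Pi_1)u$, $v'=(I-\Pi_2)v$, $\alpha=\|u'\|^2$ and $\beta=\|v'\|^2$. By transposition, assume that $\alpha\le\beta$.

The hypothesis gives $\Pi_1Ev'=t\Pi_1u$. If $\alpha=0$, this implies $t\le\kappa$. Otherwise, $u'^TEv'=t(\alpha+\beta-1)$, and hence
$$
\frac{\kappa^2\beta}{t^2}\ge\frac{\|Ev'\|^2}{t^2}
\ge1-\alpha+\frac{(\alpha+\beta-1)^2}{\alpha}
=2\beta-1+\frac{(1-\beta)^2}{\alpha}.
$$
Using $\alpha\le\beta$ and dividing by $\beta$, we get $\kappa^2/t^2\ge(1/\beta-3/2)^2+3/4\ge3/4$. $\square$

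## Appendix B: Proof of Proposition 2

Estimates of this kind are classical [12]–[14]. We use Schur's inequality: if $C\succeq0$, then $\|C\circ Y\|\le\max_iC_{ii}\,\|Y\|$.

Sort the $\psi_i$ increasingly, and partition all matrices into $h\times h$ blocks according to the dyadic intervals. Taking the strictly upper, or strictly lower, block triangular part multiplies the norm by at most $\lceil\log_2h\rceil$. This follows by induction, because splitting the blocks into two halves leaves one submatrix and a direct sum of two smaller triangular parts.

The matrix $\Gamma^0_{ij}=\min\{\psi_i,\psi_j\}/(\psi_i+\psi_j)$ is the entrywise product of two positive semidefinite matrices, and its diagonal entries equal $1/2$. Thus $\|\Gamma^0\circ Y\|\le\|Y\|/2$. Above the diagonal blocks, $\Gamma\circ Y$ agrees with $\Gamma^0\circ Y$. Below them, it agrees with $Y-\Gamma^0\circ Y$. These two parts contribute at most $2\lceil\log_2h\rceil\|Y\|$.

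Within a diagonal block, factor $\psi_i$ out of row $i$ and apply Schur's inequality to the Cauchy matrix. That block of $\Gamma\circ Y$ has norm at most $\psi_{\max}\|Y\|/(2\psi_{\min})\le\|Y\|$, where the extremes are taken within the block. Adding the three parts completes the proof. $\square$
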